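\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cd}[1]{(\cdot\,|\,#1)}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A One-Identity Proof of Kullback--Leibler Uniqueness\\
for Perron--Frobenius Operator Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhang, Wu, Oh, Chen and Qian: a
separable divergence is consistent under mixing and invariant under changes of
coordinates exactly when it is a positive multiple of the Kullback--Leibler
divergence. Applying both requirements to one three-cell example produces a
scalar identity, and its second derivative determines the integrand. No Bregman
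representation and no separate homogeneity argument are needed. The same
identity shows that the smoothness hypothesis can be weakened to measurability.
\end{abstract}

\section{Introduction}

Flow matching \citep{lipman} and generator matching \citep{holderrieth} train a
generative model with a loss conditioned on individual data points, because the
marginal loss cannot be evaluated. Perron--Frobenius operator matching (PFOM),
due to \citet{zhang}, carries this principle over to densities, and so has to
choose a divergence between them. The main theorem of that paper (its Theorem~2)
settles the choice. Among separable divergences, only the Kullback--Leibler (KL)
divergence, up to scale, permits conditional training and is independent of
coordinates.

Each requirement has a history. Properties of averages close to the first one
characterize Bregman divergences \citep{banerjee,chodrow}, and coordinate
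invariance is one of the axioms of \citet{shore}. For distributions on a finite
alphabet, KL is the only Bregman divergence that is also an $f$-divergence
\citep{csiszar91,amari,jiao}. With at least three letters, it is also the only
one invariant under sufficient transformations \citep{jiao,harremoes}. More
recently, \citet{bec} singled it out among $f$-divergences by a projection
property. The proof of \citet{zhang} is the closest work to ours and the only
earlier proof of their statement that we know. It has two stages, matching these
two lines of research: it shows that the divergence is of Bregman type, and then
identifies the potential.

Here we determine the integrand directly. The argument (i) replaces the two
stages by a single example, (ii) works with normalized densities throughout, and
(iii) invokes no earlier characterization theorem.

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:main} contains
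the proof, a comparison with earlier arguments, and an extension to weaker
hypotheses. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Separable Divergences}

A \textbf{separable divergence} is a functional
\[
 D(\rho\|\sigma)=\int_{\IR^n}\delta(\rho(x),\sigma(x))\,\dd x\in[0,\infty],
\]
not identically zero, where $\delta\colon(0,\infty)^2\to[0,\infty)$ is Borel and
$\delta(s,s)=0$. The exclusion of $D\equiv0$ is implicit in \citet{zhang}, since
that functional meets both requirements below. In keeping with the domain of
$\delta$, a \emph{density} is a positive probability density on $\IR^n$, with
$n\ge1$ fixed. Densities that vanish somewhere are treated in
Remark~\ref{rem:zeros}. Because densities have equal mass, $\KL$ is the separable
divergence with integrand
\[
 \kappa(r,s)\coloneqq r\log(r/s)-r+s\ \ge0 .
\]
Primes on $\delta$ denote derivatives in its first argument.

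\subsection{Consistency and Invariance}

The two requirements of \citet{zhang} are as follows.

\textbf{(P1)} \emph{Conditional--marginal consistency.} Given a law $q$ and a
jointly measurable family of densities $\rho\cd{X_1}$ with mixture
$\bar\rho=\E_{X_1\sim q}\,\rho\cd{X_1}$, there is a constant $C$, possibly
$+\infty$, such that
\[
 \E_{X_1\sim q}\,D\bigl(\rho\cd{X_1}\,\big\|\,\sigma\bigr)=D(\bar\rho\|\sigma)+C
 \qquad\text{for all densities }\sigma .
\]

\textbf{(P2)} \emph{Reparametrization invariance.} If $T$ is a diffeomorphism of
$\IR^n$, then
\[
 D(T_\#\rho\|T_\#\sigma)=D(\rho\|\sigma)
 \qquad\text{for all densities }\rho,\sigma,
\]
where $(T_\#\rho)(T(x))=\rho(x)/|\det\nabla T(x)|$.

\section{Kullback--Leibler Uniqueness}\label{sec:main}

\subsection{Why Three Cells?}

Suppose that a density has height $r$ on a small region. Raise it by a fraction
$u$ on one half of the region and lower it by the same fraction on the other
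half. The divergence from a reference of height $s$ on that region then grows by
some amount. By (P1) this amount does not depend on $s$, and by (P2) it can be
computed in coordinates where $r=1$. This fixes the curvature of
$\delta(\cdot,s)$ at $r$. A third cell serves only to give the two densities
equal mass.

\subsection{The Uniqueness Theorem}

\begin{theorem}[Consistency and invariance force KL; \citealp{zhang}]
\label{thm:main}
A separable divergence $D$ with $\delta\in C^2((0,\infty)^2)$ has properties
\textup{(P1)} and \textup{(P2)} if and only if $D=c\,\KL$ with $c>0$.
\end{theorem}

\begin{proof}
\textbf{If.} We may take $c=1$. In the identity
\begin{equation}\label{eq:three}
 \kappa(a,s)=\kappa(m,s)+\kappa(a,m)+(a-m)\log(m/s),
\end{equation}
put $a=\rho(x|X_1)$, $m=\bar\rho(x)$ and $s=\sigma(x)$. The last term has mean
zero in $X_1$, and the others are nonnegative. Averaging over $X_1$ and then
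integrating in $x$ gives (P1) by Tonelli's theorem, with
$C=\E\KL(\rho\cd{X_1}\|\bar\rho)$. Property (P2) is the change of variables
formula, since $J\kappa(r/J,s/J)=\kappa(r,s)$ for $J>0$.

\textbf{Only if.} Fix $r,s>0$. Take three disjoint boxes of volumes
$\varepsilon,\varepsilon,2\varepsilon$, where $2\varepsilon(r+s)<1$. For $|u|<1$,
prescribe the following constant values on them:
\[
 \rho_u=(r+ru,\ r-ru,\ s),\qquad \sigma=(s,\ s,\ r).
\]
Each of these has mass $2\varepsilon(r+s)$, so one common positive function
outside the boxes completes them all to densities. That function contributes
nothing to the divergences between them, which are therefore finite.

Apply (P1) to $\rho_0=\frac12(\rho_u+\rho_{-u})$, once with reference $\sigma$
and once with reference $\rho_0$. Both $D(\rho_u\|\sigma)$ and
$D(\rho_u\|\rho_0)$ are even in $u$, so we get the first two equalities in
\begin{equation}\label{eq:chain}
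 D(\rho_u\|\sigma)-D(\rho_0\|\sigma)\;=\;C\;=\;D(\rho_u\|\rho_0)
 \;=\;D(T_\#\rho_u\|T_\#\rho_0).
\end{equation}
The third is (P2) for $T(x)=r^{1/n}x$, which multiplies volumes by $r$ and
divides heights by $r$. After division by $\varepsilon$, the two ends of
\eqref{eq:chain} read
\begin{equation}\label{eq:key}
 \boxed{\;\delta(r+ru,s)+\delta(r-ru,s)-2\delta(r,s)
 =r\bigl[\delta(1+u,1)+\delta(1-u,1)\bigr].\;}
\end{equation}

Two derivatives in $u$ at $u=0$ give $\delta''(r,s)=c/r$ for all $r,s>0$, where
$c\coloneqq\delta''(1,1)$. As $\delta(\cdot,s)$ attains its minimum $0$ at $s$,
we have $\delta(s,s)=\delta'(s,s)=0$. Hence
\[
 \delta(r,s)=\int_s^r(r-y)\,\frac{c}{y}\,\dd y=c\,\kappa(r,s).
\]
Thus $D=c\,\KL$, and $c>0$ because $D$ is nonnegative and not identically zero.
\end{proof}

\begin{remark}[Vanishing densities]\label{rem:zeros}
The proof identifies the integrand itself. If densities may vanish and $\delta$
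is extended by lower semicontinuity, then $\delta=c\,\kappa$ persists, with the
usual values $\kappa(0,s)=s$ for $s\ge0$ and $\kappa(r,0)=\infty$ for $r>0$. The
``if'' direction persists too. Indeed, \eqref{eq:three} remains true for $a=0$,
and its average $\E\,\kappa(a,s)=\kappa(m,s)+\E\,\kappa(a,m)$ is trivial when
$m=0$ and reads $\infty=\infty$ when $m>0=s$.
\end{remark}

\subsection{Connections with Earlier Proofs}

The necessity proof of \citet{zhang} makes five deductions:
\begin{enumerate}
\item[(a)] it turns (P1) into a pointwise statement, for all mixing weights;
\item[(b)] it solves Jensen's equation to write $\delta(r,s)=v(r)+a(s)r+b(s)$;
\item[(c)] it eliminates $a$ and $b$ to reach the Bregman form with potential $v$;
\item[(d)] it turns (P2) into pointwise homogeneity of that form;
\item[(e)] it differentiates twice and solves $v''(r)=c/r$.
\end{enumerate}
Steps (a) and (d) are asserted there without test densities. Both can be
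justified, but normalization makes an argument necessary: for instance,
$\int(\rho-\sigma)=0$ for all densities, although $r-s$ is not the zero function.

In our proof the single evaluation \eqref{eq:chain}, with its test densities
written out, takes the place of (a)--(d), and no unknown functions $v,a,b$ are
introduced. The saving comes from applying (P2) to the constant $C$ of (P1). That
constant is itself a divergence between densities that differ on only two cells,
and a dilation brings the reference height on those cells to $1$.

\begin{remark}[What is borrowed]
The use of dilations, the vanishing of $\delta'$ on the diagonal, and the
differential equation in (e) are taken from \citet{zhang}. The ``if'' direction
is the classical compensation identity, which they also use; compare
\citet[eq.~(5)]{harremoes}. Splitting one cell into two goes back to the grouping
axiom of \citet{shannon}, and is used for a related purpose by
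\citet[Appendix~C]{jiao}. For KL, the first two equalities of \eqref{eq:chain}
are a case of the Pythagorean identity of \citet{csiszar75}. Behind
\eqref{eq:key} lies the familiar fact that the Hessian of a Bregman divergence in
its first argument does not depend on the second. Our contribution is to read
\eqref{eq:key} directly from the two requirements.
\end{remark}

\subsection{Weaker Regularity Assumptions}

This subsection is not needed for Theorem~\ref{thm:main}. The derivation of
\eqref{eq:key} used no regularity of $\delta$, and the identity supplies the
regularity by itself. We use one classical fact \citep{blumberg,sierpinski}: a
Lebesgue measurable, midpoint convex, real-valued function on an open interval is
continuous. We also use the standard device of smoothing a functional equation by
integration \citep{aczel}.

\begin{theorem}[Smoothness is automatic]\label{thm:borel}
Let $D$ be a separable divergence whose integrand is merely Borel. If
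\textup{(P1)} holds for equal-weight mixtures of two densities and \textup{(P2)}
holds for dilations, then $\delta=c\,\kappa$ with $c>0$.
\end{theorem}

\begin{proof}
These hypotheses are all that was used to obtain \eqref{eq:key}. Write its right
side as $r\,g(u)$. Since $g\ge0$, each $\delta(\cdot,s)$ is midpoint convex, hence
continuous. In particular $g$ is continuous. Let $\varphi\ge0$ be smooth and even,
with compact support in $(-1,1)$ and integral $1$. Integrating \eqref{eq:key}
against $\varphi(u)$ and substituting $y=r+ru$ gives
\[
 \delta(r,s)=\frac1r\int_0^\infty\delta(y,s)\,\varphi\Bigl(\frac yr-1\Bigr)\dd y
 -\frac r2\int_{-1}^{1}g(u)\varphi(u)\,\dd u .
\]
The right side is smooth in $r$. The last paragraph of the proof of
Theorem~\ref{thm:main} differentiates $\delta$ only in its first argument, so it
applies unchanged.
\end{proof}

\begin{remark}[Smooth densities suffice]
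For continuous $\delta$, it is enough to assume (P1) and (P2) for smooth
densities. Choose a multiple of $e^{-\|x\|^2}$ as the common function outside the
boxes, and convolve $\rho_{\pm u}$, $\rho_0$ and $\sigma$ with one nonnegative
mollifier of radius at most $1$. Convolution preserves mixtures, so the mollified
densities satisfy
\[
 \tfrac12\sum_{\pm}D(\rho_{\pm u}\|\sigma)-D(\rho_0\|\sigma)
 =\tfrac12\sum_{\pm}D(T_\#\rho_{\pm u}\|T_\#\rho_0).
\]
They coincide outside a fixed ball, and inside it their values stay in a fixed
compact subset of $(0,\infty)$. As the radius tends to $0$ they converge almost
everywhere to the original densities, and bounded convergence yields
\eqref{eq:key}.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have reduced the uniqueness theorem behind the PFOM loss to the identity
\eqref{eq:key}, which comes from one equal-weight mixture and one dilation. The
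proof covers the full statement of \citet{zhang} in every dimension, and its
necessity part uses only one-variable calculus. With one classical fact about
convex functions, it also removes the $C^2$ hypothesis.

\end{document}
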